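\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\grad}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\kl}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\ovis}{\operatorname{OVIS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tq}{\tilde q}

\title{Biased Gradients for Importance Weighted Bounds:\\ Monotonicity and a One-Nat Guarantee on Convex Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes $\ovis(\gamma)$, $0<\gamma\le1$, a biased score function estimator for the $K$-sample importance weighted bound (IWAE). At the recommended value $\gamma=1$ it has the same mean as the sticking-the-landing estimator. In general this mean is not the gradient of any function. We prove that it is nevertheless a monotone vector field on every convex family of proposals with integrable log-weights, for every posterior and every $K\ge2$. It has at most one fixed point, and the bound at that point is within $\gamma$ nats of its maximum over the family. The constant $\gamma$ is sharp. For mixtures of fixed components, with proportions bounded below and square-integrable log-weights, $T$ stochastic steps reach the fixed point with mean squared error $\order(1/T)$ uniformly in $K$. This improves to $\order(1/T^2+1/(KT))$ when the weights have finite variance. Under the same assumptions, any method that only samples from the family needs $\Omega(K)$ steps in the worst case to locate the exact IWAE maximizer. We also treat fixed-covariance Gaussian proposals for smooth log-concave models whose curvature, in the units of the proposal, exceeds $\gamma/4$. There the field is strongly monotone with a constant independent of $K$ and of the dimension.
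\end{abstract}

\section{Introduction}

Latent variable models are commonly trained by maximizing a lower bound on the log-likelihood. The importance weighted bound~\cite{burda} uses $K$ samples from a proposal distribution and becomes tighter as $K$ grows. The proposal, however, can become harder to learn. The Signal-to-Noise Ratio (SNR) of its gradient decays as $K^{-1/2}$ for the standard pathwise estimator~\cite{rainforth} and for the score function estimator VIMCO~\cite{mnih,dtz}. Unbiased estimators with an SNR of order $K^{1/2}$ are known in both cases: DReG~\cite{tucker} and OVIS~\cite{lievin}.

Biased estimators often do at least as well in experiments. Li\'evin, Dittadi, Christensen and Winther~\cite{lievin} define a family $\ovis(\gamma)$, $\gamma\in[0,1]$, whose unbiased member is $\gamma=0$. They end by recommending $\gamma=1$, and they leave the choice of intermediate values open. The pathwise counterpart of $\gamma=1$ is the sticking-the-landing (STL) estimator~\cite{roeder}, which is biased for $K\ge2$~\cite{tucker}. Its existing justification is asymptotic: as $K\to\infty$ it estimates the gradient of the inclusive Kullback--Leibler divergence~\cite{finke}.

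At finite $K$, an SNR calculation cannot justify such an estimator, because the signal itself is in question. The expected update is not a gradient field (Section~\ref{sec:notgrad}), so it could cycle or stop at a poor proposal. We ask whether the iteration converges, how much of the bound it loses, and what it gains in exchange.

Our contributions are the following. 1) On any convex family of proposals with integrable log-weights, the expected update is monotone, with a quantitative bound that does not involve $K$ (Theorem~\ref{thm:mono}). The latent variables may be discrete and the posterior may have any shape. 2) On such a family the fixed point is within $\gamma$ nats of the global maximum of the bound, and this is sharp (Theorem~\ref{thm:cost}, Proposition~\ref{prop:sharp}). 3) For mixtures of fixed components, under a lower bound on the proportions and a moment condition, the stochastic iteration converges at a rate that is uniform in $K$ (Theorem~\ref{thm:conv}). No method that only samples from the family converges to the exact IWAE maximizer at such a rate (Proposition~\ref{prop:lower}). 4) For fixed-covariance Gaussian proposals and smooth, sufficiently log-concave models, joint training of model and proposal converges in a number of steps polynomial in the dimension and in $\log K$. It loses at most $4\gamma\log K$ nats (Theorems~\ref{thm:gauss}--\ref{thm:conv}).

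Monotonicity has the same source in both settings. The bias depends on the samples only through the law of a resampled particle, and the curvature of the bound controls how far this law can move.

\section{Optimizing the Importance Weighted Bound with a Biased Estimator}\label{sec:setup}

\paragraph{Importance weighted bound}
Fix a data point $x$ and write $p(z)=p_\theta(x,z)$, $Z=\int p<\infty$ and $\pi=p/Z$. Integrals are with respect to a $\sigma$-finite measure, such as counting or Lebesgue measure. The function $p$ and the proposal density $q$ are positive. Throughout, $K\ge2$, $\alpha\in[0,1)$ and $\beta=1-\alpha$. For independent $z_1,\dots,z_K\sim q$, put $w=p/q$, $w_k=w(z_k)$, and
\begin{equation}
\LK(p,q)=\frac1\beta\,\Ex\Big[\log\frac1K\sum_k w_k^\beta\Big],
\qquad v_k=\frac{w_k^\beta}{\sum_l w_l^\beta}.
\end{equation}
The case $\alpha=0$ is the IWAE bound. The case $\alpha>0$ is the importance weighted R\'enyi bound~\cite{lievin,daudel23}.

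\paragraph{The estimator $\ovis(\gamma)$}
For a parametric proposal $q_\phi$ let $\hb_k=\nabla_\phi\log q_\phi(z_k)$. The estimator of~\cite{lievin} can be written as
\begin{equation}\label{eq:est}
\grad=\sum_k r_k\hb_k,\qquad r_k=-\frac1\beta\log(1-v_k)-(1-\gamma)v_k+c_K ,
\end{equation}
where $c_K=(\gamma+\alpha/\beta)\log(1-1/K)$. We have $-\log(1-v_k)=\log\sum_lw_l^\beta-\log\sum_{l\ne k}w_l^\beta$. The last term and $c_K$ do not depend on $z_k$, so they do not affect the mean. Hence
\begin{equation}\label{eq:mean}
V(\phi):=\Ex[\grad]=\nabla_\phi\LK+\gamma\,\Ex\Big[\sum_kv_k\hb_k\Big].
\end{equation}
The bias is $\gamma$ times the wake-phase update of Reweighted Wake-Sleep (RWS)~\cite{bornschein}. STL removes the term $-\sum_kv_k\hb_k$ from the pathwise gradient, so its mean is~\eqref{eq:mean} with $\gamma=1$. We take $0<\gamma\le1$ unless stated otherwise.

\paragraph{Resampled distribution}
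Define
\begin{equation}
a_q(z)=-\frac K\beta\,\Ex[\log(1-v_1)\mid z_1=z],\qquad
b_q(z)=K\,\Ex[v_1\mid z_1=z],\qquad \tq=b_q\,q .
\end{equation}
Then $\tq$ is the density of a particle selected from $z_1,\dots,z_K$ with probabilities $v_k$, and
\begin{equation}
V(\phi)=\int R_{q_\phi}\nabla_\phi q_\phi,\qquad R_q:=(a_q-b_q)+\gamma\, b_q .
\end{equation}
The term $a_q-b_q$ gives the true gradient and the term $\gamma b_q$ gives the bias.

\paragraph{Monotone fields and fixed points}
Since we perform ascent, we call a field $V$ \emph{monotone} if
\[
\langle V(\phi')-V(\phi),\phi'-\phi\rangle\le-\lambda|\phi'-\phi|^2\quad\text{for all }\phi,\phi'
\]
holds with $\lambda=0$, and \emph{$\lambda$-strongly monotone} if it holds with $\lambda>0$. A member $q$ of a convex family $\Qs$ is a \emph{fixed point} if
\begin{equation}\label{eq:fixed}
\int R_q\,(q'-q)\le0\qquad\text{for all }q'\in\Qs .
\end{equation}
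If $q_\phi$ is affine in $\phi$, this says that a projected step along $V$ leaves $\phi$ unchanged. In another parameterization, such as a softmax, $V(\phi)=0$ implies~\eqref{eq:fixed} whenever the partial derivatives of $q_\phi$ span the directions $q'-q_\phi$.

\paragraph{Assumptions}
We use three settings. The second is a special case of the first.
\begin{itemize}
\item[(C)] \emph{Convex family.} $\Qs$ is a convex set of positive densities, and $\Ex_{q'}|\log(p/q)|<\infty$ for all $q,q'\in\Qs$.
\item[(M)] \emph{Mixture of fixed components.} $q_\phi=q_0+\sum_{j=1}^J\phi_j(q_j-q_0)$, where $q_0,\dots,q_J$ are linearly independent densities with $\bar q:=\sum_{j=0}^Jq_j>0$. The parameter lies in a compact convex set $\Phi$ on which all $J+1$ proportions are at least $\varepsilon>0$. Moreover $A:=\sup_\Phi\Ex_{q_\phi}[\log^2(\pi/q_\phi)]<\infty$.
\item[(G)] \emph{Gaussian proposal.} $q_\mu=\mathcal N(\mu,I_d)$, and $\xi=(\theta,\mu)$ ranges over a whole Euclidean space. The function $U(\theta,z)=-\log p_\theta(x,z)$ has an $M$-Lipschitz gradient, and $U-\frac m2|z|^2-\frac{m_0}2|\theta|^2$ is jointly convex for some $m>\gamma/4$ and $m_0>0$. If the model is not trained, omit $\theta$ and $m_0$.
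\end{itemize}
Any fixed covariance $\Sigma$ reduces to (G) by a linear change of variables. For a fixed Gaussian posterior with covariance $\Sigma_\pi$ and $\gamma=1$, the curvature condition reads $\Sigma\succ\Sigma_\pi/4$. This is weaker than the condition $\Sigma\succ\Sigma_\pi/2$ for the weights to have finite variance.

\section{Monotonicity of the Expected Update}\label{sec:mono}

\paragraph{Curvature of the bound}
Our starting point is the following inequality, proved in Appendix~\ref{app:tangent}.

\begin{theorem}\label{thm:resample}
Under (C), for all $q,q'\in\Qs$,
\begin{equation}\label{eq:resample}
\LK(p,q')\le\LK(p,q)+\int(a_q-b_q)(q'-q)-\kl(\tq'\,\|\,\tq).
\end{equation}
\end{theorem}

In particular the bound is concave in $q$. The case $q=\pi$ is the known inequality $\kl(\tq'\|\pi)\le\log Z-\LK(p,q')$ for the IWAE bound~\cite{cremer,domkesheldon}. We need~\eqref{eq:resample} for two arbitrary proposals, because its last term is what absorbs the bias.

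\begin{theorem}\label{thm:mono}
Under (C), for every $K\ge2$ and all $q,q'\in\Qs$,
\begin{equation}\label{eq:mono}
\int(R_{q'}-R_q)(q'-q)\le-\gamma\int\min\Big\{1,\frac\pi q\Big\}\frac{(q'-q)^2}{q'+q}.
\end{equation}
Hence $\Qs$ contains at most one fixed point. Under (M), the field $V$ is $\gamma\kappa$-strongly monotone, where
\[
\kappa=\min_{|\delta|=1}\int\min\Big\{1,\frac\pi{\bar q}\Big\}\frac{\big(\sum_{j=1}^J\delta_j(q_j-q_0)\big)^2}{2\bar q}>0
\]
does not depend on $K$.
\end{theorem}

\begin{proof}
Write $s=\sqrt{\tq}$, $t=\sqrt{\tq'}$ and $r=q'/q$. Add~\eqref{eq:resample} to the same inequality with $q$ and $q'$ exchanged:
\[
\int\big[(a_{q'}-b_{q'})-(a_q-b_q)\big](q'-q)\le-\int(t^2-s^2)\log\frac{t^2}{s^2}\le-4\int(t-s)^2 .
\]
The bias satisfies the pointwise identity
\[
(b_{q'}-b_q)(q'-q)=\Big(\frac{t^2}r-s^2\Big)(r-1)=(t-s)^2-\frac{(t-rs)^2}r .
\]
Since $4-\gamma\ge\gamma$, the left side of~\eqref{eq:mono} is at most
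\[
-\gamma\int\Big[(t-s)^2+\frac{(rs-t)^2}r\Big]\le-\gamma\int\frac{s^2(r-1)^2}{1+r}=-\gamma\int b_q\,\frac{(q'-q)^2}{q'+q},
\]
by the Cauchy--Schwarz inequality. Let $u=w^\beta/\Ex_q[w^\beta]$. Jensen's inequality gives $b_q\ge Ku/(u+K-1)\ge\min\{1,u\}$, and also $u\ge(\pi/q)^\beta$. Thus $b_q\ge\min\{1,\pi/q\}$, which proves~\eqref{eq:mono}.

If $q$ and $q'$ are both fixed points, the left side of~\eqref{eq:mono} is nonnegative, so $q=q'$. The statement for (M) follows from $q,q'\le\bar q$ and linear independence.
\end{proof}

\paragraph{Gaussian proposals}
A Gaussian location family is not convex, and log-concavity of the model takes the place of convexity. Let $\bar z(\xi)=\Ex[\sum_kv_kz_k]$ be the mean of $\tq$. With the usual unbiased gradient for $\theta$, the expected joint update is
\begin{equation}\label{eq:W}
W(\xi)=\nabla\LK(\xi)+\big(0,\ \gamma(\bar z(\xi)-\mu)\big).
\end{equation}
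Write $\Delta$ for the value at $\xi'$ minus the value at $\xi$. In Appendix~\ref{app:gauss} we prove the analogue of~\eqref{eq:resample}:
\begin{equation}\label{eq:resampleG}
\Delta\LK\le\langle\nabla\LK(\xi),\Delta\xi\rangle-\frac m2|\Delta\bar z|^2-\frac{m_0}2|\Delta\theta|^2 .
\end{equation}

\begin{theorem}\label{thm:gauss}
Under (G), for every $K\ge2$ and every dimension, $W$ is $\lambda$-strongly monotone with
\[
\lambda=\min\Big\{m_0,\ \gamma-\frac{\gamma^2}{4m}\Big\}.
\]
It has a unique zero $\xi_\gamma$.
\end{theorem}

\begin{proof}
Adding~\eqref{eq:resampleG} to its reverse gives $\langle\Delta\nabla\LK,\Delta\xi\rangle\le-m|\Delta\bar z|^2-m_0|\Delta\theta|^2$. Therefore
\[
\langle\Delta W,\Delta\xi\rangle\le-m_0|\Delta\theta|^2-\gamma|\Delta\mu|^2+\gamma\langle\Delta\bar z,\Delta\mu\rangle-m|\Delta\bar z|^2 .
\]
The last two terms sum to at most $\gamma^2|\Delta\mu|^2/(4m)$. The field is continuous and points inward on large spheres, so it has a zero by Brouwer's theorem. Strong monotonicity makes the zero unique.
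\end{proof}

This suggests a rule for choosing $\gamma$. The guaranteed constant for $\mu$ is largest at $\gamma=\min\{1,2m\}$. For $m\le1/2$ it then equals $m$, which is the strong concavity constant of the single-sample bound.

\section{Cost of the Bias and Convergence}\label{sec:cost}

\paragraph{Cost of the bias}
We now compare the fixed point with the global maximum of the bound.

\begin{theorem}\label{thm:cost}
\leavevmode
\begin{itemize}
\item[(a)] Under (C), a fixed point $q$ satisfies
\[
\LK(p,q)\ \ge\ \sup_{q'\in\Qs}\LK(p,q')-\gamma .
\]
Suppose also that $p$ belongs to a class $\mathcal P$ of models that all satisfy (C), and that $\int\tq\,(p'/p-1)\le0$ for all $p'\in\mathcal P$. Then the supremum may be taken over $\mathcal P\times\Qs$.
\item[(b)] Under (C) with $\alpha=0$, let $G(q)=\log Z-\LK(p,q)$ and $G^\star=\inf_\Qs G$. A fixed point $q$ satisfies
\[
G(q)\le\frac{2\gamma}\tau+e^\tau\Big(G^\star+\frac1{2K}\Big)\qquad\text{for every }\tau\in[2,K].
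\]
\item[(c)] Under (G), $\LK(\xi_\gamma)\ge\sup_\xi\LK(\xi)-4\gamma\log K$.
\end{itemize}
\end{theorem}

The condition on $p$ in (a) is first-order stationarity over a convex class of models, as when the prior probabilities of a discrete latent variable are learned. Part (b) shows that $G(q)\to0$ as $G^\star+1/K\to0$, uniformly over models and families.

\begin{proof}
For (a), use~\eqref{eq:fixed}, $b_q\ge0$ and $\int b_q\,q=1$:
\begin{equation}\label{eq:slope}
\int(a_q-b_q)(q'-q)\le-\gamma\int b_q\,(q'-q)\le\gamma .
\end{equation}
Insert this in~\eqref{eq:resample}, or in Lemma~\ref{lem:tangent} for the joint statement. Part (b) is proved in Appendix~\ref{app:tight}.

For (c), put $\mathbf e=\bar z-\mu$. For a unit vector $\mathbf n$ we have $\langle\mathbf n,\mathbf e\rangle\le\Ex\max_k\langle\mathbf n,z_k-\mu\rangle\le\sqrt{2\log K}$. Thus $|\mathbf e|^2\le2\log K$ at every $\xi$. Apply~\eqref{eq:resampleG} at $\xi_\gamma$, where $\nabla\LK=(0,-\gamma\mathbf e)$, and use $\Delta\mu=\Delta\bar z-\mathbf e'+\mathbf e$:
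\[
\Delta\LK\le-\gamma\langle\mathbf e,\Delta\bar z\rangle-\frac m2|\Delta\bar z|^2+\gamma\langle\mathbf e,\mathbf e'\rangle-\gamma|\mathbf e|^2
\le\Big(\frac{\gamma^2}{2m}-\gamma\Big)|\mathbf e|^2+\gamma\langle\mathbf e,\mathbf e'\rangle .
\]
Since $\gamma<4m$, this is at most $\gamma(|\mathbf e|^2+|\mathbf e||\mathbf e'|)\le4\gamma\log K$.
\end{proof}

The inequalities behind (a), (c) and monotonicity can be summed over data points. They therefore extend to amortized families in which the shared parameters enter $q$, or $\mu$, affinely. The losses in (a) and (c) are then per data point.

\paragraph{Convergence of the stochastic iteration}
Under (M) we run $\phi_{t+1}=\Pi_\Phi(\phi_t+\eta_t\grad_t)$. Here $\Pi_\Phi$ is Euclidean projection and $\grad_t$ is~\eqref{eq:est} computed from $K$ fresh samples. Under (G) there is no projection, and $\theta$ moves along $-\sum_kv_k\nabla_\theta U(\theta,z_k)$. The step sizes are
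\begin{equation}\label{eq:steps}
\eta_t=\frac2{\lambda(t+t_0)},\qquad t=0,1,\dots,
\end{equation}
with $\lambda=\gamma\kappa$ under (M), and with $\lambda$ from Theorem~\ref{thm:gauss} under (G).

\begin{theorem}\label{thm:conv}
\leavevmode
\begin{itemize}
\item[(a)] Under (M) there is a unique fixed point $\phi_\gamma$. With $t_0=2$,
\[
\Ex|\phi_T-\phi_\gamma|^2\le C/T .
\]
If $\rho:=\sup_\Phi\Ex[w^{2\beta}]/\Ex[w^\beta]^2$ is finite, then for a suitable $t_0$,
\[
\Ex|\phi_T-\phi_\gamma|^2\le C\Big(\frac1{T^2}+\frac1{KT}\Big).
\]
The constants $C$ and $t_0$ depend only on $\alpha,\gamma,J,\varepsilon$ and on upper bounds for $A$, $1/\kappa$ and, in the second case, $\rho$. They do not depend on $K$.
\item[(b)] Under (G) let $n=d+\log K$ and $t_0=C_\alpha(1+M)^2n^2/\lambda^2$, where $C_\alpha$ is a sufficiently large constant depending only on $\alpha$. From any starting point,
\[
\Ex|\xi_T-\xi_\gamma|^2\le\frac{t_0^2\,|\xi_0-\xi_\gamma|^2}{T^2}+\frac{2n\,t_0}T .
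\]
For STL ($\gamma=1$) the same bound holds with $t_0=C_\alpha(1+M)^2/\lambda^2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Neither part (b) nor the first bound in (a) assumes anything about the effective sample size. They cover the regime reported for the deep models in~\cite{lievin}, in which one or two weights dominate.

\section{Related Work}

Li\'evin et al.~\cite{lievin} obtain $\gamma=1$ from an approximation to the optimal control variate at small effective sample size. Roeder et al.~\cite{roeder} introduced STL. Tucker et al.~\cite{tucker} showed that it is biased and studied convex combinations of the IWAE and RWS updates, which are the fields~\eqref{eq:mean} up to scale. Finke and Thiery~\cite{finke} interpret STL as a self-normalized importance sampling estimator of the inclusive Kullback--Leibler gradient. These are the closest analyses of the update. To our knowledge they contain no uniqueness, convergence or optimality guarantee at a fixed $K\ge2$.

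Recent theory for importance weighted bounds mainly describes the mean and variance of an estimator at a fixed parameter~\cite{daudel23,roueff,jiang}. In particular, Daudel, Tran and Zhang~\cite{dtz} prove the $\sqrt K$ rate for the SNR of $\ovis(0)$ and design unbiased variants with zero variance at the optimum. General results on biased stochastic approximation~\cite{karimi} compare the mean field with the gradient of a given Lyapunov function. Monotonicity makes such a comparison unnecessary here.

For $K=1$ STL is unbiased, the bound is concave for log-concave models~\cite{challis}, and convergence rates are known, including for the covariance~\cite{domke23,kim}. Adaptation of mixture proportions toward the inclusive Kullback--Leibler optimum was analyzed in the large-sample limit by Douc et al.~\cite{douc}. Markovian score climbing~\cite{msc} targets that optimum with finitely many particles by running a Markov chain.

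Our proofs use classical tools. Uniqueness through monotonicity follows Rosen~\cite{rosen}, and the step size recursion is standard~\cite{nemirovski}. The step from~\eqref{eq:slope} to a global guarantee resembles price-of-anarchy arguments~\cite{roughgarden}. We also use the integral representation of the logarithm~\cite{merhav}, the Gumbel-max representation of a log-sum~\cite{hazan}, Pr\'ekopa's theorem~\cite{prekopa}, and a standard bound for self-normalized importance sampling~\cite{agapiou}.

\section{Examples and Lower Bounds}\label{sec:examples}

All examples use $\alpha=0$. The three propositions are proved in Appendix~\ref{app:examples}.

\subsection{The Update Is Not a Gradient}\label{sec:notgrad}

Take three states with $p=(1,e^s,e^{2s})$ and $q=(y_1,y_2,y_3)$. As $s\to\infty$, uniformly on compact subsets of the open simplex,
\[
b_q\to\Big(y_1^{K-1},\ \frac{(y_1+y_2)^K-y_1^K}{y_2},\ \frac{1-(1-y_3)^K}{y_3}\Big).
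\]
In the limit of the form $\sum_ib_q(i)\,dy_i$, the first and third terms are exact. The coefficient of $dy_2$ is strictly increasing in $y_1$, so the integral around a small circle is nonzero. This persists for large finite $s$. Since $\sum_i(a_q-b_q)(i)\,dy_i=d\LK$ is exact, $V$ has nonzero circulation, for every $K\ge2$ and $\gamma>0$.

\subsection{Gaussian Model}

The test model of~\cite{rainforth,lievin} has prior $\mathcal N(\theta,I)$, likelihood $\mathcal N(z,I)$ and proposal covariance $\frac23I$. For one data point and fixed $\theta$, rescaling $z$ gives (G) with $m=4/3$. Thus $\ovis(1)$ has $\lambda=13/16$ for every $K$. When $\theta$ is also trained, (G) holds with $m=m_0=1/3$, so $\lambda=1/4$.

The unbiased field has no such constant in general. For $U=|z|^2/2$ and $\mu=0$ all weights are equal. The Hessian of $\LK$ is then $-I$ plus the expected empirical covariance of the particles, which gives $-I/K$. In the same model $\ovis(1)$ has $V(\mu)=-\mu$ for all $K$.

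\subsection{The Exact Maximizer Requires $\Omega(K)$ Steps}

One might hope to recover Theorem~\ref{thm:conv}(a) without bias, through a better control variate or larger steps. This is impossible. Call a method \emph{sample-based} if in each step it chooses $\phi\in\Phi$, draws $K$ samples from $q_\phi$, and observes $p$ at those samples only.

\begin{proposition}\label{prop:lower}
For every large $K$ there are a two-component family and two models that satisfy (M) with $1/\varepsilon$, $A$, $1/\kappa$ and $\rho$ bounded by an absolute constant, and that have the following property. For any sample-based method with $T\le K/2$ steps, on one of the two models, the output is at distance at least $1/40$ from every maximizer of $\LK$ with probability at least $5/16$.
\end{proposition}

The maximizer in this example depends on a state that the proposal visits with probability of order $K^{-2}$. The proposition concerns the location of the maximizer, and the values of the bound vary only by $\order(1/K)$. On the same models, $\ovis(1)$ reaches its own fixed point with error $\order(1/T^2+1/(KT))$.

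\subsection{Sharpness and Comparison with RWS}

\begin{proposition}\label{prop:sharp}
For every $c<\gamma$ there are a $K$ and a three-state model satisfying (M) whose fixed point is more than $c$ nats below the maximum of the bound.
\end{proposition}

\begin{proposition}\label{prop:rws}
For every $K\ge2$ and every $c>0$ there is a three-state model satisfying (M) in which the wake-phase RWS update has a unique fixed point, and this point is more than $c$ nats below the maximum of the bound.
\end{proposition}

The two terms of~\eqref{eq:mean} thus have different roles. The RWS term supplies a restoring force that does not fade with $K$, and the true gradient keeps the loss bounded.

\section{Conclusion}

On convex families with integrable log-weights, the biased update shared by $\ovis(1)$ and STL is monotone, and its fixed point loses at most one nat. For mixtures satisfying (M), it converges at a rate that is uniform in $K$, which no sample-based method can match for the exact maximizer. For Gaussian proposals satisfying (G), it is strongly monotone uniformly in $K$ and in the dimension.

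These results do not cover factorized Bernoulli proposals, learned covariances or general deep inference networks. They therefore support the recommendation of~\cite{lievin} without proving it for the deep models used there. For a nonconvex family, the second derivative of $\phi\mapsto q_\phi$ adds a term to the Jacobian of $V$. We have controlled this term only under (G).

\appendix

\section{Derivation of the Curvature Inequality}\label{app:tangent}

Primes denote quantities attached to a second pair $(p',q')$, never derivatives.

\begin{lemma}\label{lem:tangent}
Suppose that $p$ and $p'$ both satisfy (C). For all $q,q'\in\Qs$,
\[
\LK(p',q')\le\LK(p,q)+\int(a_q-b_q)(q'-q)+\int\tq\,\Big(\frac{p'}p-1\Big),
\]
where $a_q$, $b_q$ and $\tq$ are computed from $(p,q)$.
\end{lemma}

\begin{proof}
We use $\log y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$. For each $y>0$ the integrand has constant sign, so expectation and integral can be exchanged whenever $\Ex|\log y|<\infty$. Put $\psi(s)=\Ex_q[e^{-sw^\beta}]$ and $S=\sum_{l=2}^Kw_l^\beta$, and define
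\begin{equation}\label{eq:alaplace}
\mathsf a(y)=\frac K\beta\,\Ex\log\Big(1+\frac{y^\beta}S\Big)=\frac K\beta\int_0^\infty\psi(s)^{K-1}\big(1-e^{-sy^\beta}\big)\frac{ds}s .
\end{equation}
The function $\mathsf a$ is concave because $\beta\le1$. It satisfies $a_q=\mathsf a(w)$ and $b_q=w\,\frac{d\mathsf a}{dy}(w)$. Also $0\le\mathsf a(y)\le C(1+|\log y|)$, so the expectations below are finite. By convexity of $y\mapsto y^K$,
\begin{align*}
\LK(p',q')-\LK(p,q)&=\frac1\beta\int_0^\infty\big(\psi^K-\psi'^K\big)\frac{ds}s\\
&\le\frac K\beta\int_0^\infty\psi^{K-1}\big[(1-\psi')-(1-\psi)\big]\frac{ds}s
=\Ex_{q'}[\mathsf a(w')]-\Ex_q[a_q].
\end{align*}
Concavity of $\mathsf a$ gives $\mathsf a(w')\le a_q+b_q(w'/w-1)$. Since $q'w'/w=q\,p'/p$,
\[
\Ex_{q'}[\mathsf a(w')]\le\int(a_q-b_q)\,q'+\int\tq\,\frac{p'}p .
\]
Finally $\Ex_q[a_q]=\int(a_q-b_q)\,q+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resample}]
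For a bounded function $f$, Jensen's inequality gives
\begin{equation}\label{eq:tilt}
\LK(pe^f,q')-\LK(p,q')=\frac1\beta\,\Ex\log\sum_kv_k'\,e^{\beta f(z_k')}\ge\int f\,\tq' ,
\end{equation}
where $z_k'$, $v_k'$ and $\tq'$ are computed from $(p,q')$. Combine this with Lemma~\ref{lem:tangent} for $p'=pe^f$:
\[
\LK(p,q')\le\LK(p,q)+\int(a_q-b_q)(q'-q)-\Big[\int f\,\tq'-\int(e^f-1)\,\tq\Big].
\]
Take $f$ to be $\log(\tq'/\tq)$ truncated to $[-N,N]$. The integrand $f\tq'-(e^f-1)\tq$ is nonnegative and increases with $N$ to $\tq'\log(\tq'/\tq)-\tq'+\tq$. Hence the bracket tends to $\kl(\tq'\|\tq)$.
\end{proof}

\section{Curvature for Log-Concave Models}\label{app:gauss}

Pr\'ekopa's theorem~\cite{prekopa} states that if $F(y,z)\ge0$ is jointly log-concave on a product of Euclidean spaces, then $y\mapsto\int F(y,z)\,dz$ is log-concave. We apply it to quantiles, as is done for chance constraints.

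\begin{lemma}\label{lem:prekopa}
Let $\hat U(y,z)$ be real-valued, jointly convex and of at most quadratic growth. Then $(y,\mu)\mapsto\LK(e^{-\hat U(y,\cdot)},q_\mu)$ is concave.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_K$ be independent standard exponential variables, independent of the particles, and put $X_k=\beta^{-1}\log E_k-\log w_k$. Given the particles, $\min_ke^{\beta X_k}$ is exponential with rate $\sum_kw_k^\beta$. Hence $\LK=-\Ex[\min_kX_k]+c$, where $c$ depends only on $K$ and $\beta$.

Let $\Gamma(s)=1-\exp(-e^{\beta s})$ and $\Psi(s_1,s_2)=s_2+\log\Gamma(s_1-s_2)$. The $X_k$ are independent with distribution function
\[
F(t;y,\mu)=\int q_\mu\,\Gamma(t+\log w)=\int\exp\Psi\big(t-\hat U(y,z),\ \log q_\mu(z)\big)\,dz .
\]
The derivative of $\log\Gamma$ is $\beta u/(e^u-1)$ with $u=e^{\beta s}$. It is decreasing and lies in $(0,1)$. So $\Psi$ is concave and increasing in each argument. Both arguments are concave in $(t,y,\mu,z)$, and Pr\'ekopa's theorem shows that $F$ is jointly log-concave.

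For $u\in(0,1)$ let $Q_u(y,\mu)$ be the $u$-quantile of $X_1$. Its epigraph is $\{F\ge u\}$, which is convex. Therefore $\Ex[\min_kX_k]=\int_0^1Q_u\,K(1-u)^{K-1}du$ is convex in $(y,\mu)$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:resampleG}]
For $\nu\in\mathbb R^d$, the function
\begin{align*}
\hat U(\theta,\nu,z)&=\Big[U-\frac m2|z|^2-\frac{m_0}2|\theta|^2\Big]+\frac m2\Big|z-\frac\nu m\Big|^2\\
&=U-\langle\nu,z\rangle+\frac{|\nu|^2}{2m}-\frac{m_0}2|\theta|^2
\end{align*}
is jointly convex. By Lemma~\ref{lem:prekopa},
\[
(\xi,\nu)\mapsto\LK\big(p_\theta e^{\langle\nu,\cdot\rangle},q_\mu\big)-\frac{|\nu|^2}{2m}+\frac{m_0}2|\theta|^2
\]
is concave. Writing $z_k=\mu+\epsilon_k$ and using dominated convergence shows that it is continuously differentiable. Its $\nu$-gradient at $(\xi,0)$ is $\bar z(\xi)$. The tangent inequality at $(\xi,0)$, evaluated at $(\xi',\nu)$, reads
\[
\LK\big(p_{\theta'}e^{\langle\nu,\cdot\rangle},q_{\mu'}\big)\le\LK(\xi)+\langle\nabla\LK(\xi),\Delta\xi\rangle+\langle\nu,\bar z(\xi)\rangle+\frac{|\nu|^2}{2m}-\frac{m_0}2|\Delta\theta|^2 .
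\]
By Jensen's inequality as in~\eqref{eq:tilt}, the left side is at least $\LK(\xi')+\langle\nu,\bar z(\xi')\rangle$. Now choose $\nu=m\,\Delta\bar z$.
\end{proof}

\section{Cost of the Bias When the Bound Is Tight}\label{app:tight}

We prove Theorem~\ref{thm:cost}(b). Rescale $p$ so that $Z=1$. Let $q$ be the fixed point, let $q'\in\Qs$, and put $\delta(s)=\psi(s)^K-(1-s)_+^K>0$. The integral formula for the logarithm gives
\begin{equation}\label{eq:gapint}
\int_0^\infty\delta(s)\frac{ds}s=G(q)+e_K,\qquad e_K=\sum_{k=1}^K\frac1k-\log K-\gamma_{\rm E}\in\Big(0,\frac1{2K}\Big),
\end{equation}
where $\gamma_{\rm E}$ is Euler's constant. The same holds for $q'$. Let
\[
\chi(y)=1-(1+y)e^{-y},\qquad I(s)=\int\chi(sw)(q'-q),\qquad D(s)=K\psi(s)^{K-1}I(s).
\]
By~\eqref{eq:alaplace}, $a_q-b_q=K\int_0^\infty\psi^{K-1}\chi(sw)\,ds/s$. So~\eqref{eq:slope} says that $\int_0^\infty D\,ds/s\le\gamma$. In view of~\eqref{eq:gapint}, it suffices to show
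\begin{equation}\label{eq:level}
D(s)\ge\frac\tau2\big(\delta(s)-e^\tau\delta'(s)\big)\qquad\text{for all }s>0,
\end{equation}
and then to integrate and take the infimum over $q'$.

For $t\in(0,1]$ let $\psi_t$ correspond to $(1-t)q+tq'$. The map $y\mapsto ye^{-s\pi/y}$ is convex with derivative $1-\chi(s\pi/y)$. Hence
\begin{equation}\label{eq:It}
I\ge(\psi-\psi_t)/t .
\end{equation}
With $t=1$ this gives $D\ge K\psi^{K-1}(\psi-\psi')\ge\delta-\delta'$. If $\delta\le e^\tau\delta'$, then~\eqref{eq:level} follows, because $\tau\ge2$. Assume from now on that $\delta>e^\tau\delta'$. We show that $D\ge\tau\delta/2$.

If $s\ge1$, then $\psi'<e^{-\tau/K}\psi$. So $D\ge K(1-e^{-\tau/K})\delta\ge\tau\delta/2$, using $\tau\le K$.

If $s<1$, write
\[
N=\psi-1+s=s\int\pi\,j(s\pi/q),\qquad j(y)=\int_0^1(1-e^{-uy})\,du .
\]
The function $j$ is increasing and concave, and $j(0)=0$. Since $(1-t)q+tq'\ge tq'$, it follows that $N_t\le N'/t$. Put $r=N/N'>1$ and take $t=\min\{1,2/r\}$ in~\eqref{eq:It}. This gives $I/N\ge1-1/r$ if $r\le2$, and $I/N\ge r/4$ if $r>2$. In both cases $I\ge\frac12N\log r$.

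Finally $\delta=P(N)$ and $\delta'=P(N')$, where $P(y)=(1-s+y)^K-(1-s)^K$. This polynomial has nonnegative coefficients, so $\log P$ is convex in $\log y$. Therefore
\[
\tau<\log\frac{P(N)}{P(N')}\le\frac{NK\psi^{K-1}}\delta\,\log r\le\frac{2D}\delta .
\]
This proves~\eqref{eq:level}.\qed

\section{Convergence of the Stochastic Iteration}\label{app:conv}

\subsection{A Recursion}

\begin{lemma}\label{lem:sgd}
Let $V$ be $\lambda$-strongly monotone on a closed convex set $\Phi$. Let $\phi_*\in\Phi$ satisfy $\langle V(\phi_*),\phi-\phi_*\rangle\le0$ for all $\phi\in\Phi$. Suppose that at each $\phi$ the estimator has mean $V(\phi)$ and
\[
\Ex|\grad-V(\phi_*)|^2\le\sigma^2+\Lambda^2|\phi-\phi_*|^2 .
\]
With the steps~\eqref{eq:steps} and $t_0\ge2\max\{1,\Lambda^2/\lambda^2\}$, the projected iteration satisfies
\[
\Ex|\phi_T-\phi_*|^2\le\frac{t_0^2|\phi_0-\phi_*|^2}{T^2}+\frac{4\sigma^2}{\lambda^2T}.
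\]
\end{lemma}

\begin{proof}
We have $\phi_*=\Pi_\Phi(\phi_*+\eta_tV(\phi_*))$, projection is nonexpansive, and $\eta_t\Lambda^2\le\lambda$. So $D_t=\Ex|\phi_t-\phi_*|^2$ obeys
\[
D_{t+1}\le(1-2\eta_t\lambda+\eta_t^2\Lambda^2)D_t+\eta_t^2\sigma^2\le(1-\eta_t\lambda)D_t+\eta_t^2\sigma^2 .
\]
With $s=t+t_0$ this gives $s(s-1)D_{t+1}\le(s-1)(s-2)D_t+4\sigma^2/\lambda^2$. Sum over $t<T$.
\end{proof}

To bound moments, put $\omega(v)=-\log(1-v)-v\ge0$. Then
\begin{equation}\label{eq:split}
r_k=\omega(v_k)/\beta+(\gamma+\alpha/\beta)v_k+c_K,\qquad |c_K|\le C_\alpha/K .
\end{equation}
We have $\omega(v)\le v^2$ for $v\le1/2$, and at most one $v_k$ exceeds $1/2$. With $v_*=\max_kv_k$, it follows that
\begin{equation}\label{eq:omega}
\sum_k\omega(v_k)\le\sum_kv_k^2+\mathbf 1\{v_*>\tfrac12\}\log\frac1{1-v_*} .
\end{equation}
In particular
\begin{equation}\label{eq:crude}
\sum_k|r_k|\le C_\alpha\Big(1+\max_{k,l}\log\frac{w_k}{w_l}\Big).
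\end{equation}

\subsection{Mixtures: Proof of Theorem~\ref{thm:conv}(a)}

Here $C$ depends only on $\alpha,J,\varepsilon,A$. Put $\epsilon_K=\min\{1,\rho/K\}$, allowing $\rho=\infty$. Since $\varepsilon\bar q\le q_\phi\le\bar q$, the scores satisfy $|\hb_k|\le H:=\sqrt J/\varepsilon$.

\paragraph{Averages of weights}
Let $u_k=w_k^\beta/\Ex[w^\beta]$. By Jensen's inequality, $0\le-\log\Ex[(w/Z)^\beta]\le\sqrt A$. Hence $\Ex[\log^2u_k]\le4A$. Let $\bar u_n$ be the average of $n$ of the $u_k$. Chebyshev's inequality gives $\Prb(\bar u_n<\frac12)\le4\epsilon_n$. We claim that
\begin{equation}\label{eq:logmean}
\Ex[\log^2\bar u_n]\le C\epsilon_n .
\end{equation}
On $\{\bar u_n\ge\frac12\}$, use $\log^2\bar u_n\le\min\{4(\bar u_n-1)^2,\,1+\bar u_n\}$. On the complement, $Y\le\log\bar u_n<0$, where $Y$ is the average of the $\log u_k$. Moreover
\[
\Ex[Y^2;\,\bar u_n<\tfrac12]\le2\,\Ex[Y]^2\,\Prb(\bar u_n<\tfrac12)+2\Var Y\le8A(4\epsilon_n+1/n).
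\]
Since $\rho\ge1$, we have $1/n\le\epsilon_n$, and~\eqref{eq:logmean} follows.

\paragraph{Variance}
Splitting on $\{\bar u_K<\frac12\}$ gives $\Ex\sum_kv_k^2\le8\epsilon_K$. Hence $\Prb(v_*>\frac12)\le32\epsilon_K$. Divide the particles into two fixed groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, with averages $\bar u^{(1)}$ and $\bar u^{(2)}$. One group does not contain the particle of largest weight, so
\[
\log\frac1{1-v_*}\le\log3+|\log\bar u^{(1)}|+|\log\bar u^{(2)}| .
\]
Together with~\eqref{eq:omega}, \eqref{eq:logmean} and $\sum_kv_k^2\le1$, this gives $\Ex[(\sum_k\omega(v_k))^2]\le C\epsilon_K$.

Next let $\bar\hb=\Ex[u_1\hb_1]$. The vector
\[
\sum_kv_k\hb_k-\bar\hb=\frac1{K\bar u_K}\sum_ku_k(\hb_k-\bar\hb)
\]
has norm at most $2H$, and the summands on the right are independent and centered. The same splitting bounds its second moment by $32H^2\epsilon_K$. Also $\Ex|c_K\sum_k\hb_k|^2\le C/K$. By~\eqref{eq:split}, uniformly on $\Phi$,
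\begin{equation}\label{eq:var}
\Ex\Big[\Big(\sum_k|r_k|\Big)^2\Big]\le C,\qquad\Ex|\grad|^2\le C,\qquad\Ex|\grad-V|^2\le C\epsilon_K .
\end{equation}

\paragraph{Smoothness}
Hold the particles fixed. Then $\nabla_\phi\hb_k=-\hb_k\hb_k^\top$ and
\[
|\nabla_\phi v_k|=\beta v_k\Big|\hb_k-\sum_lv_l\hb_l\Big|\le2Hv_k(1-v_k).
\]
Since $d\omega/dv=v/(1-v)$, we obtain $\|\nabla_\phi\grad\|\le C(1+\sum_k|r_k|)$. The bounds~\eqref{eq:crude} and $\varepsilon\bar q\le q_\phi\le\bar q$ justify differentiating under the integral:
\[
\nabla_\phi V=\Ex[\nabla_\phi\grad]+\Ex\Big[(\grad-V)\sum_k\hb_k^\top\Big].
\]
By~\eqref{eq:var} and the Cauchy--Schwarz inequality, $\|\nabla_\phi V\|\le C(1+\sqrt{K\epsilon_K})$.

\paragraph{Conclusion}
The field $V$ is continuous, so $\phi\mapsto\Pi_\Phi(\phi+V(\phi))$ has a fixed point by Brouwer's theorem. It is unique by Theorem~\ref{thm:mono}. For the first bound, apply Lemma~\ref{lem:sgd} with $\Lambda=0$ and $\sigma^2=C$. If $\rho<\infty$, apply it with $\Lambda^2=C\rho$ and $\sigma^2=C\rho/K$. In both cases $|\phi_0-\phi_\gamma|^2\le2$.\qed

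\subsection{Gaussian Proposals: Proof of Theorem~\ref{thm:conv}(b)}

Let $\zeta=\max_k|z_k-\mu|$. Gaussian concentration and a union bound give $\Ex[\zeta^6]\le Cn^3$. Write $\nabla U(\xi)$ for the gradient of $U$ at $(\theta,\mu)$. The pathwise formula is $\nabla\LK=-\Ex\sum_kv_k\nabla U(\theta,z_k)$. Together with~\eqref{eq:W} and $W(\xi_\gamma)=0$, it gives $|\nabla U(\xi_\gamma)|\le(1+M)\Ex[\zeta]$. Hence
\[
|\nabla U(\xi)|\le C(1+M)\big(\sqrt n+|\xi-\xi_\gamma|\big).
\]
The $\theta$-update and the STL update $\sum_kv_k(z_k-\mu-\nabla_zU(\theta,z_k))$ each have norm at most $|\nabla U(\xi)|+(1+M)\zeta$.

For $\ovis(\gamma)$ we have $|\hb_k|\le\zeta$. Expanding $U$ at $\mu$ gives
\[
\log(w_k/w_l)\le2|\nabla U(\xi)|\zeta+(1+M)\zeta^2 .
\]
By~\eqref{eq:crude}, $|\grad|\le C_\alpha\zeta\big(1+|\nabla U(\xi)|\zeta+(1+M)\zeta^2\big)$.

The joint update therefore has second moment at most $\Lambda^2(n+|\xi-\xi_\gamma|^2)$. Here $\Lambda^2=C_\alpha(1+M)^2n^2$ for $\ovis(\gamma)$ and $\Lambda^2=C_\alpha(1+M)^2$ for STL, and we may take $\Lambda\ge1\ge\lambda$. Apply Lemma~\ref{lem:sgd} with $\sigma^2=n\Lambda^2$ and $t_0=2\Lambda^2/\lambda^2$.\qed

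\section{Details of the Examples}\label{app:examples}

Each example has states $\{1,2,3\}$ and the family $q_\phi=(1-\phi)q_0+\phi q_1$. By Theorem~\ref{thm:resample}, $\LK$ is concave in $\phi\in(0,1)$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $q_0=(0,1,0)$, $q_1=(1-K^{-2},0,K^{-2})$ and $\Phi=[\frac14,\frac34]$. The first model is $p=(q_0+q_1)/2$. Its unique maximizer is $\phi=\frac12$, the only point at which the weights are constant. The second model agrees with the first on states $1$ and $2$ and has $p(3)=1/K$. Its weights are
\[
w(1)=\frac1{2\phi},\qquad w(2)=\frac1{2(1-\phi)},\qquad w(3)=\frac K\phi .
\]
In both models $1\le Z\le\frac32$, and $A$ and $\rho$ are bounded by absolute constants. State $2$ alone shows that $\kappa\ge1/6$.

For the second model let $B(i)=(a_q-b_q)(i)=K\,\Ex[\omega(w(i)/(w(i)+S))]$, where $S=\sum_{l\ge2}w_l$. Then
\[
\partial_\phi\LK=(1-K^{-2})B(1)-B(2)+K^{-2}B(3).
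\]
As $K\to\infty$, $S/K\to1$ in probability, and always $S\ge\frac23(K-1)$. Since $\omega(v)\sim v^2/2$ at zero, bounded convergence gives
\[
K\,\partial_\phi\LK\to\frac1{8\phi^2}-\frac1{8(1-\phi)^2}+\omega\Big(\frac1{1+\phi}\Big).
\]
At $\phi=0.55$ the limit exceeds $0.18$. By concavity, for large $K$ every maximizer exceeds $0.55$.

Run the method on both models with the same random numbers. With probability at least $1-\frac34T/K\ge\frac58$, state $3$ is never drawn and the two outputs coincide. A common output is at distance at least $1/40$ from the maximizers of at least one model. So for one of the models this happens with probability at least $5/16$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Fix $\delta\in(0,\frac12)$ with $\gamma(1-2\delta)>c$. For small $\eta>0$ take
\[
q_0=(0,1-2\eta,2\eta),\quad q_1=(1-\eta,0,\eta),\quad p=\big(1-\delta^3,\ \delta^3,\ e^{\gamma/(K\eta)}\big),\quad\Phi=[\delta,1-\delta].
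\]
First let $\eta\to0$ with $K$ fixed. Some particle is in state $3$ with probability $K\eta(2-\phi)(1+o(1))$. On that event the logarithm of the average weight is $\gamma/(K\eta)+\order(\log(1/\eta))$. Thus $\LK\to\LK^\circ+\gamma(2-\phi)$, where $\LK^\circ$ is the bound for the two-state model $(1-\delta^3,\delta^3)$ with proposal $(\phi,1-\phi)$. The values $b_q(1)$ and $b_q(2)$ converge to those of the two-state model, and $\eta\,b_q(3)\le\eta K\to0$.

Now let $K\to\infty$. In the two-state model $\LK^\circ\to0$ and $b_q\to w$. All these limits are locally uniform in $\phi\in(0,1)$. Along a sequence $\eta_K$ that tends to zero fast enough, we therefore have
\[
\LK\to\gamma(2-\phi),\qquad\int b_q\,(q_1-q_0)\to\frac{1-\delta^3}\phi-\frac{\delta^3}{1-\phi}.
\]
Concavity gives $\partial_\phi\LK\to-\gamma$. Hence $V(1-\delta)\to-\gamma+\gamma(1+\delta)>0$. For large $K$ the endpoint $1-\delta$ is thus the fixed point. Its loss relative to $\phi=\delta$ tends to $\gamma(1-2\delta)$.\qed

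\subsection{Proof of Proposition~\ref{prop:rws}}

Take $q_0=(1,0,0)$, $q_1=(0,\frac23,\frac13)$, $p=(1,e^s,e^{-s^2})$ and $\Phi=[\frac14,\frac12]$. With $P=\tq(2)+\tq(3)$, the expected RWS update is
\[
\int b_q\,(q_1-q_0)=\frac{P-\phi}{\phi(1-\phi)} .
\]
As $s\to\infty$, state $2$ is selected with probability tending to one whenever it is drawn. Uniformly on $\Phi$,
\[
P\ge1-\Big(1-\frac{2\phi}3\Big)^2-o(1)\ge\phi+\frac\phi9-o(1).
\]
For large $s$ the update is positive on $\Phi$, so its only fixed point is $\phi=\frac12$. All particles are in state $3$ with probability $(\phi/3)^K$, so $\LK=-s^2(\phi/3)^K+\order(s)$. The loss relative to $\phi=\frac14$ tends to infinity with $s$.\qed

\end{document}
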